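# The weakest coderivative condition for uniform subregularity of set-valued mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coderivative conditions for (uniform) metric subregularity compare multipliers with the direction of the residual. We find the weakest condition that uses this information. In Asplund spaces, all mappings with given coderivative data are subregular if and only if the data avoid the subdifferential of some Lipschitz positively homogeneous function. Optimizing over these functions gives the best guaranteed modulus, while the conventional condition corresponds to choosing the norm. If the range is finite dimensional, the only obstruction is a closed set all of whose normals are degenerate multipliers. This leads to a Poisson bracket condition for subregularity. We construct a mapping that satisfies it, although the local slope condition fails for every norm on the range.

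## 1 Introduction

The stability analysis of a parametric inclusion $\bar y\in F(p,x)$ usually starts from an estimate of the distance to the solution set in terms of the residual; cf. [9, 15]. We study the uniform version of this estimate considered by Cuong and Kruger [5].

Throughout, $P$ is a nonempty set, $X$ and $Y$ are nonzero Asplund spaces, $F:P\times X\rightrightarrows Y$, and $F_p:=F(p,\cdot)$. We assume that $F$ is *closed*, meaning that each $\operatorname{gph}F_p$ is closed, and we place the reference point at $(0,0)$.

**Definition 1.1.** Let $\alpha>0$. The mapping $F$ is *$\alpha$-subregular* (in $x$ uniformly in $p$) if there are $\delta,\mu>0$ such that
$$\alpha\, d(x,F_p^{-1}(0))\le d(0,F_p(x))\tag{1.1}$$
for all $p\in P$ and $x\in B_\delta(0)$ with $d(0,F_p(x))<\alpha\mu$. It is *subregular* if this holds for some $\alpha>0$. The supremum of such $\alpha$ is denoted by $\operatorname{sr}[F]$.

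For a singleton $P$ this is conventional metric subregularity.

Call $(x,y)\in\operatorname{gph}F_p$ an *outer point* if $x\notin F_p^{-1}(0)$. Then $y\neq0$, and we write $\hat y:=y/\|y\|$. The hierarchy of sufficient conditions in [5] leads to the following Fréchet coderivative condition for $\alpha$-subregularity [5, Section 4.1]. There exist $\eta>0$ and $\tau\in\,]0,1[$ such that
$$d\big(0,D^*F_p(x,y)(B_\eta(y^*))\big)\ge\alpha\quad\text{whenever}\quad\|y^*\|=1,\ \langle y^*,\hat y\rangle>\tau,\tag{1.2}$$
for all $p\in P$ and all outer points in a fixed neighbourhood of the origin.

Related conditions can be found in [11, 13, 18], and directional refinements in [1, 6, 7, 14]. The conditions of [5] are described there as the weakest in their groups, although they need not be necessary.

This raises a question. *Can more be deduced from the information used in (1.2), and if so, exactly how much?* That information consists of the direction of the residual, the multiplier, and the size of the coderivative. The next definition records it.

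**Definition 1.2.** The *profile* of $F$ is the family of sets
$$\Gamma_\delta(F):=\big\{(\hat y,y^*)\ \big|\ p\in P,\ (x,y)\in B_\delta(0)\text{ is an outer point of }F_p,\ d(0,D^*F_p(x,y)(y^*))<1\big\},\quad\delta>0.$$
Two mappings $F$ and $G$ into $Y$, whose parameter sets and domain spaces may differ, have *the same profile* if for every $\varepsilon>0$ there is a $\delta>0$ such that
$$\Gamma_\delta(G)\subset\Gamma_\varepsilon(F)+\varepsilon\mathbb B\quad\text{and}\quad\Gamma_\delta(F)\subset\Gamma_\varepsilon(G)+\varepsilon\mathbb B .$$

**Definition 1.3.** A Lipschitz continuous, positively homogeneous function $V:Y\to\mathbb R_+$ is a *certificate* for $F$ if, for some $\delta>0$,
$$d\big((y,y^*),\Gamma_\delta(F)\big)\ge\delta\quad\text{whenever}\quad\|y\|=1,\ y^*\in\partial V(y).\tag{1.3}$$

Condition (1.2) says precisely that $\alpha^{-1}\|\cdot\|$ is a certificate (Remark 3.2). We establish the following results.

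1. All closed mappings with the profile of $F$ are $\alpha$-subregular if and only if $F$ has a certificate $V\le\alpha^{-1}\|\cdot\|$ (Theorem 3.5). Hence no sufficient condition that depends only on the profile can be weaker.
2. If $\dim Y<\infty$, a certificate exists if and only if the degenerate multipliers do not contain the normal bundle of a nonempty closed set avoiding the origin (Theorem 4.3).
3. Degenerate multipliers aligned with the residual, which (1.2) forbids, are harmless under a Hörmander-type bracket condition (Theorem 4.4).
4. Nonconvex and nonsmooth certificates are indispensable (Example 5.2).

Replacing the norm of the residual by another function is not new. Kruger [12] gave sufficient conditions for error estimates in terms of a prescribed locally Lipschitz function, and our sufficiency proof follows the scheme of [5, 12]. To the best of our knowledge, the converse statements and the bracket condition are new.

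Our converse uses Perron's method in the form due to Ishii [10]. It is analogous to the converse Lyapunov theorems of control theory [4, 16], and Example 5.2 is analogous to Brockett's obstruction [3]. The involutivity of normals to closed sets, on which the bracket condition rests, goes back to Bony [2]; see also [8, Section 8.5].

Section 2 collects the tools. Section 3 treats Asplund spaces, and Section 4 finite-dimensional ranges. Section 5 discusses conventional subregularity and implicit multifunctions.

## 2 Preliminaries

Products of spaces, including $Y\times Y^*$, carry the maximum norm, and duals of products carry the dual norm. The symbols $B_r(z)$ and $\mathbb B$ denote open balls, $\mathbb S$ is the unit sphere of $Y$, and $d(z,\emptyset)=+\infty$.

Normal cones $N$, subdifferentials $\partial$ and coderivatives $D^*$ are understood in the Fréchet sense. Thus $x^*\in D^*F_p(x,y)(y^*)$ means $(x^*,-y^*)\in N_{\operatorname{gph}F_p}(x,y)$. We often use that a normal to a set at a point is also normal to every subset containing that point. For $T:Y\to\mathbb R$ we put $\operatorname{hyp}T:=\{(t,y)\mid t\le T(y)\}$.

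The first two lemmas are the Ekeland variational principle and the fuzzy sum rule; cf. [15].

**Lemma 2.1.** *Let $f$ be lower semicontinuous on a complete metric space, $f(z)<\inf f+\varepsilon$, and $\lambda>0$. Then there is a point $z_0$ with $d(z_0,z)<\lambda$ and $f(z_0)\le f(z)$ that minimizes $f+(\varepsilon/\lambda)d(\cdot,z_0)$.*

**Lemma 2.2.** *Let $z$ be a local minimizer of $f_1+\dots+f_n$ on an Asplund space, where $f_1,\dots,f_{n-1}$ are Lipschitz continuous, $f_n$ is lower semicontinuous and $f_n(z)$ is finite. For every $\varepsilon>0$ there are $z_i\in B_\varepsilon(z)$ and $z_i^*\in\partial f_i(z_i)$ with $\|z_1^*+\dots+z_n^*\|<\varepsilon$.*

The next lemma is a form of the well-known stability of Fréchet normals.

**Lemma 2.3.** *Let $\Omega$ be a subset of an Asplund space, $z^*\in N_\Omega(z)$ and $\varepsilon>0$. There is a $\rho>0$ with the following property. If $A$ is closed, $d(z,A)<\rho$ and $A\cap B_\varepsilon(z)\subset\Omega+\rho\mathbb B$, then there are $a\in A\cap B_\varepsilon(z)$ and $a^*\in N_A(a)$ with $\|a^*-z^*\|<\varepsilon$.*

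*Proof.* Put $\eta:=\varepsilon/4$ and $\varphi(w):=\eta\|w-z\|-\langle z^*,w-z\rangle$. This function is Lipschitz with constant $l:=\eta+\|z^*\|$. Choose $r\in\,]0,\varepsilon[$ such that $\varphi\ge0$ on $\Omega\cap B_{2r}(z)$, and set $\rho:=\eta r/(4l)\le r/4$.

If $A$ is as in the statement, then $\varphi\ge-l\rho$ on $A\cap\overline B_r(z)$. Also $\varphi(a_0)<l\rho$ for some $a_0\in A\cap B_\rho(z)$. Since $2l\rho=\eta r/2$, Lemma 2.1 with $\lambda=r/2$ gives a point $a_1\in B_{3r/4}(z)$ that locally minimizes $\varphi+\eta\|\cdot-a_1\|$ on $A$. All subgradients of this convex function lie within $2\eta$ of $-z^*$. The claim now follows from Lemma 2.2. ∎

## 3 Necessary and Sufficient Conditions in Asplund Spaces

### 3.1 Sufficient Conditions

**Theorem 3.1.** *If $F$ has a certificate $V\le\alpha^{-1}\|\cdot\|$, then $F$ is $\alpha$-subregular.*

*Proof.* Let $\delta$ be as in (1.3), and let $L$ be a Lipschitz constant of $V$. Choose $\eta\in\,]0,1[$ with $\eta(L+\alpha^{-1})<\delta/4$, and put
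$$W:=(1-\eta)V+\eta\alpha^{-1}\|\cdot\|,\qquad\mu:=\min\{\delta/2,\eta\delta/\alpha\}.$$
Then $\eta\|\cdot\|\le\alpha W\le\|\cdot\|$, and $W-V$ is Lipschitz with constant $\delta/4$.

Suppose that (1.1) fails for some $p\in P$ and $x\in B_{\delta/2}(0)$ with $d(0,F_p(x))<\alpha\mu$. Set $\lambda:=\min\{d(x,F_p^{-1}(0)),\mu\}$. There are $y\in F_p(x)$ and $\beta\in\,]0,1[$ with $W(y)<\beta\lambda$.

Apply Lemma 2.1 to $(u,v)\mapsto W(v)$ on $\operatorname{gph}F_p$, with the metric induced by $\max\{\|u\|,\delta\|v\|/4\}$. We obtain $(x_0,y_0)\in\operatorname{gph}F_p$ with $\|x_0-x\|<\lambda$ and $W(y_0)\le W(y)$, which minimizes
$$V(v)+\beta\|u-x_0\|+\tfrac\delta2\|v-y_0\|$$
over $(u,v)\in\operatorname{gph}F_p$. This is an outer point, $\|x_0\|<\delta$, and $\|y_0\|<\alpha\mu/\eta\le\delta$.

By Lemma 2.2, there are $v_1$ arbitrarily close to $y_0$, $(u_2,v_2)\in\operatorname{gph}F_p$ arbitrarily close to $(x_0,y_0)$, and
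$$y^*\in\partial V(v_1),\qquad x^*\in D^*F_p(u_2,v_2)(v^*)\quad\text{with}\quad\|x^*\|<1,\ \|v^*-y^*\|<\delta .$$
The set $F_p^{-1}(0)$ is closed, so we can ensure that $(u_2,v_2)$ is an outer point in $B_\delta(0)$ and that $\|\hat v_1-\hat v_2\|<\delta$. Then $(\hat v_2,v^*)\in\Gamma_\delta(F)$, while $y^*\in\partial V(\hat v_1)$ by homogeneity. This contradicts (1.3). ∎

**Remark 3.2.** Condition (1.2) holds if and only if $\alpha^{-1}\|\cdot\|$ is a certificate. Indeed, let $\theta\in\mathbb S$ and $\theta^*\in\partial\|\cdot\|(\theta)$. A pair $(\hat y,v^*)$ close to $(\theta,\theta^*/\alpha)$ satisfies $\langle\theta^*,\hat y\rangle>\tau$ and $\alpha v^*\in B_\eta(\theta^*)$. Under (1.2) it therefore lies outside $\Gamma_\delta(F)$ for small $\delta$. The converse follows from the Bishop–Phelps–Bollobás theorem, by which unit vectors with $\langle y^*,\hat y\rangle$ close to $1$ are uniformly close to the graph of $\partial\|\cdot\|$.

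### 3.2 Necessary Conditions

For $\varepsilon\in\,]0,1]$, $y\ne0$ and $y^*\in Y^*$, put
$$\Delta(y,y^*):=d\big((\hat y,y^*),\Gamma_\varepsilon(F)\big).$$
Normal cones are cones, so $\Gamma_\varepsilon(F)$ is stable under multiplication of its second component by numbers in $[0,1]$. Hence
$$\Delta(sy,ty^*)\le\Delta(y,y^*)\quad\text{for all }s>0,\ t\in[0,1].\tag{3.1}$$

**Definition 3.3.** An upper semicontinuous function $T:Y\to\mathbb R_+$ with $T(0)=0$ is an *$\varepsilon$-subsolution* if
$$(t^*,-y^*)\in N_{\operatorname{hyp}T}(t,y),\quad t>0,\quad|t^*|<1\quad\Longrightarrow\quad\Delta(y,y^*)\le\varepsilon .$$

The zero function is an $\varepsilon$-subsolution. If $T$ is one, then so is $sT(\cdot/s)$ for every $s>0$.

The terminology comes from the theory of viscosity solutions. Informally, let $H(y,y^*)$ be the least norm of a coderivative element at the multiplier $y^*$ and the residual direction $\hat y$. Then Definition 3.3 describes approximate subsolutions of the equation $H(y,\nabla T)=1$, and certificates are its strict supersolutions.

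**Proposition 3.4.** *If every $\varepsilon$-subsolution satisfies $T\le\alpha^{-1}\|\cdot\|$, then $F$ has a certificate $V\le\alpha^{-1}\|\cdot\|$.*

*Proof.* If $\Gamma_\varepsilon(F)=\emptyset$, take $V=0$. Otherwise $\Delta$ is finite and continuous.

*Step 1: the largest subsolution.* Let $\Omega$ be the closure of the union of the hypographs of all $\varepsilon$-subsolutions. It is a closed cone contained in $\{(t,y)\mid\alpha t\le\|y\|\}$. It is the hypograph of an upper semicontinuous, positively homogeneous function $U$ with $0\le U\le\alpha^{-1}\|\cdot\|$.

By Lemma 2.3, every pair consisting of a point of $\Omega$ and a normal at that point is a norm limit of such pairs for hypographs of $\varepsilon$-subsolutions. As $\Delta$ is continuous, $U$ is an $\varepsilon$-subsolution.

*Step 2: a lower semicontinuous supersolution.* Let $V_0$ be the lower semicontinuous hull of $U$. We claim that
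$$\Delta(y,y^*)\ge\varepsilon\quad\text{for all }y\ne0,\ y^*\in\partial V_0(y).\tag{3.2}$$
Suppose instead that $\Delta(y,y^*)<\varepsilon$. Choose $\eta>0$ and $r\in\,]0,\|y\|[$ such that, for all $v\in B_r(y)$,
$$\Delta(v,w^*)\le\varepsilon\ \text{ if }\|w^*-y^*\|\le2\eta,\qquad V_0(v)\ge V_0(y)+\langle y^*,v-y\rangle-\eta\|v-y\|.$$
Define
$$b(v):=V_0(y)+\langle y^*,v-y\rangle-2\eta\|v-y\|+\eta r/2 .$$
Then $b(v)\le V_0(v)\le U(v)$ when $r/2\le\|v-y\|<r$. Let $T:=\max\{U,b\}$ on $B_r(y)$ and $T:=U$ elsewhere. This function is upper semicontinuous and $T(0)=0$.

To see that $T$ is an $\varepsilon$-subsolution, let $(t^*,-v^*)\in N_{\operatorname{hyp}T}(t,v)$ with $t>0$ and $|t^*|<1$. If $t\le U(v)$, this vector is also normal to $\operatorname{hyp}U$, so $\Delta(v,v^*)\le\varepsilon$.

Otherwise $v\in B_r(y)$, $t\le b(v)$, and the vector is normal to $\operatorname{hyp}b$. This set contains the rays from $(t,v)$ in the directions $(-1,0)$ and $(\langle y^*,h\rangle-2\eta\|h\|,h)$, $h\in Y$. Therefore $t^*\ge0$ and $\|v^*-t^*y^*\|\le2\eta t^*$. Thus $v^*=t^*w^*$ with $\|w^*-y^*\|\le2\eta$, and (3.1) gives $\Delta(v,v^*)\le\varepsilon$.

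By the maximality of $U$, we have $b\le U$ on $B_r(y)$. Since $b$ is continuous, $b(y)\le V_0(y)$. This is false, so (3.2) holds.

*Step 3: regularization.* Put $L:=4/(\alpha\varepsilon)$ and
$$V(y):=\inf_{z\in Y}\{V_0(z)+L\|y-z\|\}.$$
This function is Lipschitz and positively homogeneous, and $0\le V\le\alpha^{-1}\|\cdot\|$.

Let $y\in\mathbb S$ and $y^*\in\partial V(y)$, so that $(y^*,-1)$ is normal to $\operatorname{epi}V$ at $(y,V(y))$. Given $\rho>0$, choose $z$ with $V_0(z)+L\|y-z\|<V(y)+\rho$. Then $\|y-z\|<\varepsilon/4+\rho/L$. The closed set
$$A:=\operatorname{epi}V_0+(y-z,L\|y-z\|)$$
is contained in $\operatorname{epi}V$, and its distance from $(y,V(y))$ is less than $\rho$.

Applying Lemma 2.3 with $\rho$ arbitrarily small, we find normals to $\operatorname{epi}V_0$ that converge to $(y^*,-1)$. After normalizing their last components, we obtain $z_k^*\in\partial V_0(z_k)$ with
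$$z_k^*\to y^*,\qquad\limsup_k\|z_k-y\|\le\varepsilon/4 .$$
Since $\|\hat z_k-y\|\le2\|z_k-y\|$, inequality (3.2) yields $\Delta(y,y^*)\ge\varepsilon/2$. Hence (1.3) holds with $\delta=\varepsilon/2$. ∎

We can now prove the main result.

**Theorem 3.5.** *For each $\alpha>0$, the following assertions are equivalent:*

(i) *$F$ has a certificate $V\le\alpha^{-1}\|\cdot\|$;*

(ii) *every closed mapping with the same profile as $F$ is $\alpha$-subregular.*

*Likewise, $F$ has a certificate if and only if every closed mapping with the same profile is subregular. In both equivalences it suffices to test mappings $G:P\times(X\times\mathbb R)\rightrightarrows Y$ satisfying*
$$\Gamma_\delta(F)\subset\Gamma_\delta(G)\subset\Gamma_\delta(F)+\delta\mathbb B\quad\text{for all }\delta>0.\tag{3.3}$$

*Proof.* Mappings with the same profile have the same certificates. The direct implications therefore follow from Theorem 3.1.

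Suppose that (i) fails, and put $\alpha_n:=\alpha$. For the second equivalence, suppose that there is no certificate, and put $\alpha_n:=1/n$. By Proposition 3.4, for each $n\in\mathbb N$ there are a $(1/n)$-subsolution $T_n$ and a point $y_n$ with $\|y_n\|<\alpha_nT_n(y_n)$. After rescaling, we may assume that
$$T_n(y_n)=t_n:=\frac1{n(n+1)} .$$
Choose unit vectors $e\in X$ and $\ell\in X^*$ with $\langle\ell,e\rangle=1$, and define
$$G_p(x,s):=\begin{cases}F_p(x)&\text{if }s<0,\\ Y&\text{if }s=0,\\ \{y\mid\langle\ell,x\rangle\le T_n(y)\}&\text{if }s=1/n,\ n\in\mathbb N,\\ \emptyset&\text{otherwise.}\end{cases}$$
This mapping is closed.

We verify (3.3). The outer points with $s<0$ contribute exactly $\Gamma_\delta(F)$ to $\Gamma_\delta(G)$, and there are no outer points with $s=0$.

Consider an outer point $(x,1/n,y)$ with $1/n<\delta$, and a normal $(x^*,s^*,-y^*)$ to $\operatorname{gph}G_p$ at this point with $\|(x^*,s^*)\|<1$. Then $t:=\langle\ell,x\rangle>0$. Restricting the first variable to the line $x+\mathbb Re$, we get
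$$(\langle x^*,e\rangle,-y^*)\in N_{\operatorname{hyp}T_n}(t,y).$$
Hence $(\hat y,y^*)$ lies within $1/n<\delta$ of $\Gamma_{1/n}(F)\subset\Gamma_\delta(F)$. This proves (3.3), so $G$ has the same profile as $F$.

Finally, let $w_n:=(t_ne,1/n)$. The points of $G_p^{-1}(0)$ with $s=1/n$ satisfy $\langle\ell,x\rangle\le0$. All its other points satisfy $|s-1/n|\ge t_n$. Therefore
$$d(0,G_p(w_n))\le\|y_n\|<\alpha_nt_n\le\alpha_n\,d(w_n,G_p^{-1}(0)).$$
Since $w_n\to0$ and $y_n\to0$, the mapping $G$ is not $\alpha$-subregular in the first case, and not subregular in the second. ∎

With the conventions $\sup\emptyset=0$ and $1/0=+\infty$, the theorem gives an exact formula.

**Corollary 3.6.**
$$\inf\{\operatorname{sr}[G]\mid G\text{ is closed and has the profile of }F\}=\sup\Big\{\frac1{\sup_{\mathbb S}V}\ \Big|\ V\text{ is a certificate for }F\Big\}.$$

**Remark 3.7.**

(i) Let $Y$ be a Hilbert space, and let the sets $\Gamma_\delta(F)$ be invariant under all orthogonal transformations of $Y$. Suppose that assertion (i) of Theorem 3.5 holds. By the construction above, the hypothesis of Proposition 3.4 then holds for some $\varepsilon=1/n$. The certificate produced in its proof is orthogonally invariant, and hence is a multiple of the norm. Thus (1.2) is optimal for such isotropic data.

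(ii) The existence of a certificate is not claimed to be necessary for the subregularity of an individual mapping. If a subregular mapping has no certificate, any proof of its subregularity must use information beyond the profile, such as polyhedrality or second-order data.

## 4 Point-Based Conditions for Finite-Dimensional Ranges

In this section $Y=\mathbb R^m$ carries the Euclidean norm $|\cdot|$, and $X$ is still Asplund.

A pair $(y,y^*)$ with $y\ne0$ is *critical* if there are $p_k\in P$, outer points $(x_k,y_k)\to(0,0)$ of $F_{p_k}$, and $x_k^*\in D^*F_{p_k}(x_k,y_k)(y_k^*)$ such that
$$\hat y_k\to\hat y,\qquad y_k^*\to y^*,\qquad\|x_k^*\|\to0 .$$
Let $\mathcal C(F)$ denote the set of critical pairs. Rescaling the normals shows that
$$(y,y^*)\in\mathcal C(F)\iff(\hat y,\lambda y^*)\in\operatorname{cl}\Gamma_\delta(F)\ \text{ for all }\lambda,\delta>0.\tag{4.1}$$
Thus $\mathcal C(F)$ is determined by the profile, is invariant under $y\mapsto sy$ for $s>0$, and is closed relative to $\{y\neq0\}$.

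### 4.1 Traps

**Definition 4.1.** A nonempty closed set $S\subset Y$ with $0\notin S$ is a *trap* for $\mathcal C\subset Y\times Y$ if $(y,y^*)\in\mathcal C$ whenever $y\in S$ and $-y^*\in N_S(y)$.

The next statement shows that a failure of subregularity produces a whole normal bundle of critical pairs.

**Proposition 4.2.** *If $F$ is not subregular, then $\mathcal C(F)$ has a trap.*

*Proof.* For each $k\in\mathbb N$ there are $p_k\in P$ and $(x_k',y_k')\in\operatorname{gph}F_{p_k}$ such that
$$\|x_k'\|<1/k,\qquad|y_k'|<\lambda_k/k,\qquad\text{where }\lambda_k:=\min\{d(x_k',F_{p_k}^{-1}(0)),1/k\}.$$
Lemma 2.1 with $\lambda=\lambda_k/2$ gives $(x_k,y_k)\in\operatorname{gph}F_{p_k}$ that minimizes $|v|+\frac2k\|(u,v)-(x_k,y_k)\|$ on this graph. It satisfies $\|x_k-x_k'\|<\lambda_k/2$ and $r_k:=|y_k|\le|y_k'|$. In particular, $(x_k,y_k)\to(0,0)$, $r_k>0$, and
$$d(x_k,F_{p_k}^{-1}(0))>kr_k/2.\tag{4.2}$$

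Put $A_k:=r_k^{-1}(\operatorname{gph}F_{p_k}-(x_k,0))$. Then $(0,\hat y_k)\in A_k$, and
$$|v|\ge1-\tfrac2k\|(u,v-\hat y_k)\|\quad\text{for all }(u,v)\in A_k.\tag{4.3}$$
Let $S_0$ consist of the limits of convergent sequences $(v_j)$ such that $(u_j,v_j)\in A_{k_j}$ for some $k_j\to\infty$ and some bounded sequence $(u_j)$. Put $S:=\operatorname{cl}S_0$. This set is nonempty because $\mathbb S$ is compact, and $0\notin S$ by (4.3).

Let $y\in S$, $-y^*\in N_S(y)$ and $\varepsilon>0$. Take $\rho$ from Lemma 2.3 for $\Omega:=X\times S$, $z:=(0,y)$ and $z^*:=(0,-y^*)$. Choose a sequence $(u_j,v_j)\in A_{k_j}$ as above whose limit $\lim v_j$ lies in $B_\rho(y)$.

For large $j$, the set $A:=A_{k_j}-(u_j,0)$ satisfies $d(z,A)<\rho$. It also satisfies $A\cap B_\varepsilon(z)\subset\Omega+\rho\mathbb B$, since otherwise compactness in $Y$ would give a point of $S_0$ at distance at least $\rho$ from $S$.

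Lemma 2.3 now gives, for large $j$, points $(u_j',v_j')\in A_{k_j}$ with $\|u_j'-u_j\|<\varepsilon$ and $|v_j'-y|<\varepsilon$, at which $A_{k_j}$ has a normal within $\varepsilon$ of $(0,-y^*)$. The same vector is normal to $\operatorname{gph}F_{p_{k_j}}$ at
$$(x_{k_j}+r_{k_j}u_j',\ r_{k_j}v_j').\tag{4.4}$$
These points tend to the origin, and by (4.2) they are outer points for large $j$. As $\varepsilon$ is arbitrary, $(y,y^*)\in\mathcal C(F)$. ∎

**Theorem 4.3.** *The following assertions are equivalent:*

(i) *$F$ has a certificate;*

(ii) *$\mathcal C(F)$ has no trap;*

(iii) *every closed mapping $G$ with $\mathcal C(G)\subset\mathcal C(F)$ is subregular;*

(iv) *$F$ has a certificate of the form $\min_{1\le i\le n}\{c_i|y|-\langle b_i,y\rangle\}$ with $c_i>|b_i|$.*

*Proof.* (i) ⇒ (ii). Let $V$ satisfy (1.3), and suppose that $S$ is a trap. The function $V+\frac\delta2|\cdot|$ attains its minimum on $S$ at a nonzero point. Lemma 2.2 gives $y^*\in\partial V(v_1)$ and $-v^*\in N_S(v_2)$ with $|\hat v_1-\hat v_2|<\delta$ and $|y^*-v^*|<\delta$. By (4.1), $(\hat v_2,v^*)\in\operatorname{cl}\Gamma_\delta(F)$. This contradicts (1.3).

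(ii) ⇒ (iii) follows from Proposition 4.2. (iii) ⇒ (i) follows from Theorem 3.5 and (4.1). (iv) ⇒ (i) is trivial.

(i) ⇒ (iv). Let $V$ satisfy (1.3) and have Lipschitz constant $L$. For $M>0$ and $z\in\mathbb S$, put
$$W_z(y):=(V(z)+\delta/4+M)|y|-M\langle z,y\rangle .$$
For $\theta\in\mathbb S$ we have $W_z(\theta)=V(z)+\delta/4+\frac M2|\theta-z|^2$.

Suppose that $z$ minimizes this expression over $\mathbb S$. Then $|\theta-z|\le2L/M$. With $c:=V(z)-M\langle\theta,z\rangle$, homogeneity gives $V(v)\ge M\langle\theta,v\rangle+c|v|$ for all $v$, with equality at $z$. Hence $z^*:=M\theta+cz\in\partial V(z)$, and
$$|\nabla W_z(\theta)-z^*|=\big|V(z)(\theta-z)+\tfrac\delta4\theta-M(1-\langle\theta,z\rangle)z\big|\le\frac\delta4+\frac{4L^2}M .$$
Fixing a large $M$, we obtain $d\big((\theta,\nabla W_z(\theta)),\Gamma_\delta(F)\big)>\delta/2$ for all such pairs $(\theta,z)$.

By compactness, this inequality persists when $z$ minimizes $W_z(\theta)$ over a sufficiently fine finite net $Z\subset\mathbb S$. For $W:=\min_{z\in Z}W_z$ and any such minimizer $z$, we have $\partial W(\theta)\subset\{\nabla W_z(\theta)\}$. Thus $W$ is a certificate. ∎

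### 4.2 Bracket Conditions

For $C^\infty$ functions $f,g$ of $(y,y^*)\in(Y\setminus\{0\})^2$, define the Poisson bracket
$$\{f,g\}:=\langle\nabla_{y^*}f,\nabla_yg\rangle-\langle\nabla_yf,\nabla_{y^*}g\rangle .$$
Given $\mathcal C\subset Y\times Y$, let $\mathcal L(\mathcal C)$ consist of all such functions that vanish on $\mathcal C\cap(Y\setminus\{0\})^2$, together with their iterated brackets. We say that $\mathcal C$ satisfies the *bracket condition* if, for each $\theta\in\mathbb S$, some $f\in\mathcal L(\mathcal C)$ has $f(\theta,\theta)\ne0$.

**Theorem 4.4.** *If $\mathcal C(F)$ satisfies the bracket condition, then it has no trap. Consequently, $F$ has a certificate and is subregular.*

*Proof.* Suppose that $S$ is a trap. After a dilation, we may assume that a point $\theta$ of $S$ nearest to the origin belongs to $\mathbb S$.

Let $\Lambda$ be the set of pairs $(y,y^*)$ with $y^*\ne0$ such that, for some $s>0$, the point $y$ is a nearest point of $S$ to $y-sy^*$. Then $(\theta,\theta)\in\Lambda\subset\mathcal C(F)$. It suffices to show that if $f$ and $g$ vanish on $\Lambda$, then so does $\{f,g\}$, because every element of $\mathcal L(\mathcal C(F))$ then vanishes at $(\theta,\theta)$. This is Bony's involutivity property, and we include a short proof.

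Fix $(y,y^*)\in\Lambda$. By decreasing $s$, we may assume that $y$ is the only nearest point of $S$ to $z:=y-sy^*\notin S$. For each $w\in Y$ choose a nearest point $\pi(w)\in S$. It is a subgradient at $w$ of the finite convex function
$$w\mapsto\sup_{v\in S}\{\langle w,v\rangle-|v|^2/2\}.$$
By the Alexandrov–Mignot theorem [17, Theorems 13.2 and 13.51], the subdifferential of a finite convex function is differentiable almost everywhere, with a symmetric derivative. Thus $\pi$ has a symmetric derivative $Q$ at almost every $w$.

For $w\notin S$, the pair $\Psi(w):=(\pi(w),(\pi(w)-w)/s)$ belongs to $\Lambda$. Differentiating $f\circ\Psi=0$ at a point where $Q$ exists, and putting $a:=s\nabla_yf+\nabla_{y^*}f$, we get
$$\nabla_{y^*}f=Qa,\qquad s\nabla_yf=(I-Q)a\qquad\text{at }\Psi(w).$$
The same formulas hold for $g$ with some vector $b$. Therefore
$$s\{f,g\}(\Psi(w))=\langle Qa,(I-Q)b\rangle-\langle(I-Q)a,Qb\rangle=0 .$$
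Let $w\to z$ through such points. The nearest point to $z$ is unique, so $\Psi(w)\to(y,y^*)$. Hence $\{f,g\}(y,y^*)=0$.

The final assertion follows from Theorem 4.3. ∎

**Remark 4.5.** If no brackets are taken, the hypothesis says that $(\theta,\theta)\notin\mathcal C(F)$ for all $\theta\in\mathbb S$. By compactness, this is condition (1.2) with some $\alpha>0$. Theorem 4.4 allows critical pairs $(\theta,\theta)$, provided that $\mathcal C(F)$ fails to be involutive there at some finite order.

## 5 Metric Subregularity and Implicit Multifunctions

### 5.1 Metric Subregularity

The counterexamples in Theorem 3.5 use the original parameter set. All the results above therefore hold within the class of mappings without parameters. In that class the sufficient conditions can also be localized to directions.

Let $X$ and $Y$ be Euclidean, let $F:X\rightrightarrows Y$ be closed, and let $0\in F(0)$. For a unit vector $h\in X$, let $\mathcal C_h(F)$ consist of the critical pairs generated by sequences with $(x_k,y_k)/\|x_k\|\to(h,0)$.

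**Proposition 5.1.** *If no $\mathcal C_h(F)$ has a trap, then $F$ is subregular. This is the case, in particular, if every $\mathcal C_h(F)$ satisfies the bracket condition.*

*Proof.* Suppose that $F$ is not subregular. In the proof of Proposition 4.2, inequality (4.2) gives $\|x_k\|>kr_k/2$. Before defining $S$, pass to a subsequence along which $x_k/\|x_k\|$ converges to some $h$. The points (4.4) then approach the origin in the direction $(h,0)$, so $S$ is a trap for $\mathcal C_h(F)$. The proof of Theorem 4.4 applies to $\mathcal C_h(F)$ without change. ∎

The case without brackets is Gfrerer's directional condition [7], as restated in [1, Lemma 3.1]. The weak sufficient condition of [1] is derived from it. The next example shows that the improvement is strict, even if the range may be renormed.

**Example 5.2.** Let $Y=\mathbb R^3$, $X=\mathbb R^3\times\mathbb R^3$, and
$$\omega(y):=(y_1-y_2,\ y_1+y_2,\ y_3),$$
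so that $\langle\omega(y),y\rangle=|y|^2$. For $(a,b)\in X$ with $a\ne0$, put
$$q:=|a|a,\qquad\nu:=\frac{\omega(q)}{|\omega(q)|},\qquad\sigma:=\frac{|q|^2}{|q|^2+|b|^2},\qquad F(a,b):=q+b-\sigma\langle\nu,b\rangle\nu .$$
Set $F(0,b):=b$. This single-valued mapping is continuous and semialgebraic, and it is smooth where $a\neq0$.

*The bracket condition holds.* Let $(a^*,b^*)\in D^*F(a,b)(y^*)$. If $a=0$, then $b^*=y^*$. Otherwise
$$b^*=y^*-\sigma\langle\nu,y^*\rangle R\nu,\qquad R:=I-\frac{2bb^{\mathsf T}}{|q|^2+|b|^2},\qquad\|R\|\le1,$$
and so $|b^*|\ge(1-\sigma)|y^*|$.

Along any sequence generating a critical pair $(y,y^*)$ with $y^*\ne0$, we therefore have $\sigma\to1$. Hence $|b|/|q|\to0$, $R\to I$ and $\hat q\to\hat y$. It follows that $y^*\in\mathbb R\,\omega(y)$. Thus the functions
$$f_{ij}(y,y^*):=\omega_j(y)y_i^*-\omega_i(y)y_j^*$$
vanish on $\mathcal C(F)$.

Now $f_{12}(\theta,\theta)=\theta_1^2+\theta_2^2$, which is nonzero on $\mathbb S$ except at $\theta=(0,0,\pm1)$. At these two points, a direct computation gives $\{f_{13},f_{23}\}(\theta,\theta)=-2$. By Theorem 4.4, $F$ has a certificate and is subregular.

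*No convex or smooth function is a certificate.* Let $V:Y\to\mathbb R_+$ be positively homogeneous, and either convex or $C^1$ away from the origin. We claim that there are $\theta\in\mathbb S$ and
$$y^*\in\partial V(\theta)\cap\mathbb R\,\omega(\theta).$$
For any function $W$ that is $C^1$ near $\mathbb S$, the vector field
$$\theta\mapsto\nabla W(\theta)-\langle\nabla W(\theta),\theta\rangle\,\omega(\theta)$$
is tangent to $\mathbb S$. By the hairy ball theorem, it vanishes somewhere. This proves the claim for smooth $V$. For convex $V$, apply the same argument to its mollifications and pass to the limit in the subgradient inequality.

For $t>0$ we have $F(t\theta,0)=t^2\theta$, and the partial derivative of $F$ in $b$ at this point is $I-\nu\nu^{\mathsf T}$, which annihilates $y^*$. Hence
$$\nabla F(t\theta,0)^{\mathsf T}y^*=(O(t),0)\quad\text{as }t\downarrow0 .$$
Thus $(\theta,y^*)\in\Gamma_\delta(F)$ for all $\delta>0$, and $V$ is not a certificate.

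The displayed vector is also a Fréchet subgradient of $V\circ F$, so the local slope of $V\circ F$ at $(t\theta,0)$ tends to zero. Taking $V$ to be an arbitrary norm, we see that the local slope condition of [5, Section 3] fails for every norm on $Y$. So do the subdifferential, normal cone and coderivative conditions derived from it. Since $|F(t\theta,0)|=o(t)$, the directional condition of [7] fails as well.

### 5.2 Implicit Multifunctions

Let $P$ be a neighbourhood of a point $\bar p$ in a metric space, and let $0\in F(\bar p,0)$. Suppose that, for some $l>0$,
$$d(0,F_p(x))\le l\,d(p,p')$$
for all $p,p'\in P$ and all $x\in F_{p'}^{-1}(0)$ in a fixed neighbourhood of $0$. This is the receding property used in [5, Section 5.3].

**Corollary 5.3.** *If $F$ has a certificate $V\le\alpha^{-1}\|\cdot\|$, then the mapping $p\mapsto F_p^{-1}(0)$ has the Aubin property at $(\bar p,0)$ with rate $l/\alpha$. If $Y$ is Euclidean and $\mathcal C(F)$ satisfies the bracket condition, then it has the Aubin property with some rate.*

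*Proof.* Let $p,p'$ be near $\bar p$, and let $x\in F_{p'}^{-1}(0)$ be near $0$. Then $d(0,F_p(x))$ is small, and Theorem 3.1 gives
$$\alpha\,d(x,F_p^{-1}(0))\le d(0,F_p(x))\le l\,d(p,p').$$
The second assertion follows from the first and Theorem 4.4. ∎
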